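# DUALITY AND OPTIMALITY CONDITIONS IN CONCAVE MAXIMIZATION FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

This paper treats concave vector programs in real vector spaces with solid ordering cones, under Slater's condition. In Section 1 a single multiplier inequality is proved directly from Zorn's lemma. In Sections 2 and 3 it yields Tran Quoc Chien's first strict duality principle, his converse duality principle and his Kuhn-Tucker-Lagrange theorem, each under its original hypotheses. No separation theorem or subdifferential calculus is quoted. His second strict duality principle is shown to be false as printed, and it is proved under an added complementarity condition on the class of multipliers.

## 0. INTRODUCTION

The multiplier theory of a concave vector program has to produce three things: a functional that scalarizes the objective, a multiplier for the constraint, and supergradients that balance at the optimum. Tran Quoc Chien [1] developed such a theory without topology. His main results are three duality principles (Theorems 2.2–2.4 of [1]) and a Kuhn-Tucker-Lagrange theorem (Theorem 3.1 of [1]).

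Earlier proofs of results of this kind follow two lines. The first is geometric. In [1] one separation gives the scalarizing functional, a second gives the multiplier, and a lemma on kernels reconciles the two. The supergradients then come from a sum rule quoted without proof. The shortest version known to us merges the two separations into one and then excludes a degenerate hyperplane; see, in a topological setting, Hernández, Löhne, Rodríguez-Marín and Tammer [2, proof of Theorem 3.8]. The optimality condition still requires the sum rule, and hence a further separation argument. For this calculus without topology see Cuong, Mordukhovich, Nam and Cartmell [3] and Cuong and Tran [4].

The second line is analytic. Simons [5, 6] derives multiplier rules and other existence theorems of convex analysis from his Hahn-Banach-Lagrange theorem, which in turn rests on the Hahn-Banach theorem.

Here the objective, the constraint and the domain are evaluated at three independent points, and one linear functional is constructed. Its four components are the scalarizing functional, the multiplier and two supergradients. The functional is normalized from the start, so no degenerate case arises. We compute the core of no auxiliary set and use no sum rule. The optimality conditions are then obtained by substituting into one inequality.

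The ingredients are classical. Lemma 1.1 is a form of the M. Riesz-Krein extension theorem, and its proof uses the maximal convex set argument associated with Kakutani and Stone (cf. [7]). Giving each function its own variable is the perturbation device of Rockafellar [8]. What we contribute is the short route obtained by combining them, together with Example 2.1. For duality alone the saving over the merged separation is modest. The main saving is that the Kuhn-Tucker-Lagrange theorem needs no further existence argument.

Section 1 contains the inequality, Section 2 the duality principles, and Section 3 the optimality condition. Theorems 2.1, 2.2, 2.4 and 3.1 have the numbers and the full strength of those in [1]. Theorem 2.3 has a corrected statement, since Example 2.1 refutes the original one.

## 1. NOTATIONS AND PRELIMINARIES

All spaces are real vector spaces, $E^*$ is the algebraic dual of $E$, and convex cones contain $0$. The *core* $\operatorname{cor}(A)$ consists of the points $a\in A$ such that, for every direction $v$, $a+tv\in A$ for all small $|t|$. The *intrinsic core* $\operatorname{icr}(A)$ is defined in the same way, using only directions parallel to the affine hull of $A$. The set $\operatorname{lin}(A)$ consists of $A$ and the endpoints $x$ of segments $[y,x)\subset A$ with $y\ne x$.

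The spaces $Y\neq\{0\}$ and $Z$ are ordered by pointed convex cones $Y_+$ and $Z_+$ with nonempty cores. In $Y$, and likewise in $Z$, we write

$$a\geqq b \iff a-b\in Y_+,\qquad a\geq b\iff a-b\in Y_+\setminus\{0\},\qquad a>b\iff a-b\in\operatorname{cor}(Y_+).$$

The cones of nonnegative linear functionals are $Y_+^*$ and $Z_+^*$. A functional is *positive* if it is strictly positive on $Y_+\setminus\{0\}$.

Fix $e\in\operatorname{cor}(Y_+)$. Then $e\ne0$, and every $y\in Y$ satisfies $y\leqq te$ for some real $t$. Also, every $\eta\in Y_+^*\setminus\{0\}$ is strictly positive on $\operatorname{cor}(Y_+)$. Indeed, if $\eta$ vanished at a core point $c$, then $\eta(c\pm\varepsilon y)\geqq0$ for small $\varepsilon>0$ would give $\eta(y)=0$ for every $y$.

Let $D\subset D'$ be nonempty convex subsets of a space $X$ with $D'=\operatorname{icr}(D')$. Let $F:D'\to Y$ and $G:D'\to Z$ be concave. We study the program

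$$F(x)\to\max,\qquad x\in D,\quad G(x)\geqq0. \tag{P}$$

*Slater's condition* requires a point $\bar x\in D$ with $G(\bar x)>0$. Put

$$Q=\{y\in Y\mid y\leqq F(x)\text{ for some feasible }x\}.$$

A feasible $x^*$ is called

- a *weak maximal solution* if no $q\in Q$ has $q>F(x^*)$;
- a *Pareto maximal solution* if no $q\in Q$ has $q\geq F(x^*)$;
- a *proper maximal solution* if some positive functional attains its maximum over $Q$ at $F(x^*)$.

We abbreviate $\eta\circ F$ to $\eta F$, and similarly for other compositions.

**Lemma 1.1.** Let $C$ be a convex subset of a space $W$, and let $a\in W\setminus\{0\}$. Suppose that

(i) $ta\notin C$ for all $t>0$;

(ii) for every $w\in W$ there are $\lambda>0$ and $t\in\mathbb R$ with $\lambda w-ta\in C$.

Then some $\varphi\in W^*$ satisfies $\varphi(a)=1$ and $\varphi\leqq0$ on $C$.

*Proof.* By (i), the convex cone $\mathbb R_+C$ omits $a$. By Zorn's lemma it lies in a convex cone $M$ that is maximal among those omitting $a$. For every $w$, either $w\in M$ or $-w\in M$. Otherwise maximality gives $a=m+\alpha w=m'-\beta w$ with $m,m'\in M$ and $\alpha,\beta>0$, and then $(\alpha+\beta)a=\beta m+\alpha m'\in M$, a contradiction.

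Put
$$\varphi(w)=\inf\{t\mid w-ta\in M\}.$$
By (ii), $\varphi<+\infty$. If $w-ta$ and $-w-t'a$ lie in $M$, so does their sum $-(t+t')a$, whence $t+t'\geqq0$. Thus $\varphi$ is finite and $\varphi(w)+\varphi(-w)\geqq0$. If $t<\varphi(w)$, then $w-ta\notin M$, so $-w+ta\in M$ and $\varphi(-w)\leqq-t$. Hence $\varphi(-w)=-\varphi(w)$.

Since $M$ is a convex cone, $\varphi$ is subadditive and positively homogeneous. Being odd, it is linear. The definition gives $\varphi\leqq0$ on $M$ and $\varphi(\pm a)\leqq\pm1$. □

**Theorem 1.1.** (Multiplier inequality.) Assume Slater's condition, and let $y_0\in Y$ satisfy

$$y_0+te\notin Q\qquad\forall t>0. \tag{1.1}$$

Then there are $\eta\in Y_+^*$ with $\eta(e)=1$, $\xi\in Z_+^*$ and $l,m\in X^*$ such that

$$\eta F(x')+\xi G(x'')\leqq\eta(y_0)+l(x'-x)+m(x''-x)\qquad\forall x\in D,\ \forall x',x''\in D'. \tag{1.2}$$

*Proof.* Let $V$ be the subspace parallel to the affine hull of $D'$. In $W=Y\times Z\times V\times V$ take $a=(e,0,0,0)$ and

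$$C=\{(y,\,z,\,x'-x,\,x''-x)\mid x\in D,\ \ x',x''\in D',\ \ y\leqq F(x')-y_0,\ \ z\leqq G(x'')\}.$$

This set is convex because $F$ and $G$ are concave. We check the two conditions of Lemma 1.1.

(i) If $ta\in C$, the corresponding points satisfy $x=x'=x''$, $G(x)\geqq0$ and $y_0+te\leqq F(x)$. By (1.1) this is impossible for $t>0$.

(ii) Let $w=(y,z,u,v)$. Since $\bar x\in\operatorname{icr}(D')$, we may multiply $w$ by a positive number so that $\bar x+u$ and $\bar x+v$ lie in $D'$. For small $\lambda\in(0,1]$, concavity and $G(\bar x)>0$ give

$$G(\bar x+\lambda v)-\lambda z\;\geqq\;G(\bar x)+\lambda\big(G(\bar x+v)-G(\bar x)-z\big)\;\geqq\;0.$$

Fix such a $\lambda$ and choose $t$ with $\lambda y-te\leqq F(\bar x+\lambda u)-y_0$. Then $\lambda w-ta\in C$, with $x=\bar x$, $x'=\bar x+\lambda u$ and $x''=\bar x+\lambda v$.

Write the functional given by Lemma 1.1 as
$$\varphi(y,z,u,v)=\eta(y)+\xi(z)-l(u)-m(v),$$
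and extend $l$ and $m$ linearly from $V$ to $X$. Then $\eta(e)=1$, and $\varphi\leqq0$ on $C$ gives (1.2). Subtracting an element of $Y_+\times Z_+\times\{0\}\times\{0\}$ from a point of $C$ leaves it in $C$. As $\varphi$ is bounded above on $C$, both $\eta$ and $\xi$ are nonnegative. □

Taking $x=x'=x''$ in (1.2) gives

$$\eta F(x)+\xi G(x)\leqq\eta(y_0)\qquad\forall x\in D. \tag{1.3}$$

If $x^*$ is a weak or Pareto maximal solution, then $y_0=F(x^*)$ satisfies (1.1). In that case (1.3) at $x^*$, together with $G(x^*)\geqq0$, gives

$$\xi G(x^*)=0. \tag{1.4}$$

## 2. DUALITY

Let $\mathscr L$ be any set of nonnegative linear operators from $Z$ to $Y$. Define

$$v_F(L)=\{y\in Y\mid \text{no }x\in D\text{ has }F(x)+LG(x)\geq y\},\qquad H=\bigcup_{L\in\mathscr L}v_F(L).$$

The relation negated here is $\geq$, as in formulas (2.9) and (2.13) of [1]. With $\geqq$ in its place, no feasible value $F(x)$ could belong to $v_F(L)$.

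The dual program $(\mathrm D_{\mathscr L})$ is to minimize over $H$. An operator $L^*\in\mathscr L$ is a *Pareto minimal solution* if $v_F(L^*)$ contains a Pareto minimal point of $H$, that is, a point $y^*$ such that no $y\in H$ has $y^*\geq y$. The two conditions on $\mathscr L$ used in [1] are:

**(C)** for every positive $\eta\in Y_+^*$ and every $\xi\in Z_+^*$, some $L\in\mathscr L$ satisfies $\eta L=\xi$;

**(C′)** the same holds for every $\eta\in Y_+^*\setminus\{0\}$.

**Theorem 2.1.** (Weak duality principle.) No $q\in Q$ and $y\in H$ satisfy $q\geq y$. Consequently every point of $Q\cap H$ is Pareto minimal in $H$ and equals $F(x^*)$ for a Pareto maximal solution $x^*$ of (P).

*Proof.* Let $q\leqq F(x)$ with $x$ feasible, and let $y\in v_F(L)$. Then $F(x)+LG(x)\geqq q$. Since $Y_+$ is pointed, $q\geq y$ would give $F(x)+LG(x)\geq y$, which is excluded.

Hence a point $y^*\in Q\cap H$ is Pareto maximal in $Q$ and Pareto minimal in $H$. Choose a feasible $x^*$ with $y^*\leqq F(x^*)$. Maximality forces equality. □

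**Theorem 2.2.** (Strict duality principle 1.) Assume Slater's condition and (C). For every proper maximal solution $x^*$ of (P) there is a Pareto minimal solution $L^*$ of $(\mathrm D_{\mathscr L})$ with $F(x^*)\in v_F(L^*)$.

*Proof.* Let $\eta$ be a positive functional maximized over $Q$ at $F(x^*)$. Apply Theorem 1.1 to the real-valued objective $\eta F$, with $e=1$ and $y_0=\eta F(x^*)$. The normalized functional on $\mathbb R$ is the identity, so (1.3) gives $\xi\in Z_+^*$ with $\eta F+\xi G\leqq\eta F(x^*)$ on $D$. Choose $L^*\in\mathscr L$ with $\eta L^*=\xi$. Then

$$\eta\big(F(x)+L^*G(x)-F(x^*)\big)\leqq0\qquad\forall x\in D.$$

As $\eta$ is positive, $F(x^*)\in v_F(L^*)$. Theorem 2.1 finishes the proof. □

We call $F$ *strictly concave* on $D$ if its concavity inequality holds with $>$ for every proper convex combination of two distinct points of $D$. Theorem 2.3 of [1] asserts the conclusion of Theorem 2.2 for Pareto maximal solutions, assuming Slater's condition, strict concavity and (C′). This assertion is false.

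**Example 2.1.** Let $X=D=D'=Y=Z=\mathbb R^2$, with the coordinate orders and $e=(1,1)$. Put

$$F(x)=x-(x_1^2+x_2^2)\,e,\qquad G(x)=(-x_1,\,1).$$

Then $F$ is strictly concave and $G(-1,0)>0$. The point $x^*=0$ is Pareto maximal, because the first coordinate of $F$ is negative at every other feasible point.

Let $\mathscr L$ consist of all nonnegative $2\times2$ matrices except those of the form $\begin{pmatrix}1&0\\ \beta&0\end{pmatrix}$. Condition (C′) holds, since we may take

$$L=\begin{pmatrix}0&0\\ \xi_1/\eta_2&\xi_2/\eta_2\end{pmatrix}\ \text{ if }\eta_2>0,\qquad L=\begin{pmatrix}\xi_1/\eta_1&\xi_2/\eta_1\\ 0&1\end{pmatrix}\ \text{ if }\eta_2=0.$$

Suppose that $F(x^*)=0\in v_F(L)$ for a nonnegative matrix $L$. Testing $x=0$ shows that the second column of $L$ vanishes. If $(\alpha,\beta)$ is the first column, then

$$F(x)+LG(x)=\big((1-\alpha)x_1,\ x_2-\beta x_1\big)-(x_1^2+x_2^2)\,e.$$

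If $\alpha\ne1$, the linear part maps some vector $d$ to $e$, and the whole expression is $>0$ at $x=td$ for small $t>0$. Hence $\alpha=1$, so $L\notin\mathscr L$. Thus $F(x^*)\notin H$.

The step that fails in [1] is (2.13) at $x=x^*$. It requires $L^*G(x^*)=0$, whereas (C′) supplies only $\eta L^*G(x^*)=0$. The following condition closes this gap:

**(C″)** for every $\eta\in Y_+^*\setminus\{0\}$ and $\xi\in Z_+^*$, some $L\in\mathscr L$ satisfies $\eta L=\xi$ and vanishes on $Z_+\cap\ker\xi$.

**Theorem 2.3.** (Strict duality principle 2, corrected.) Assume Slater's condition and (C′). Let $F$ be strictly concave on $D$, and let $x^*$ be a Pareto maximal solution of (P). Then there is $L^*\in\mathscr L$ such that

$$F(x)+L^*G(x)\not\geqq F(x^*)\qquad\forall x\in D\setminus\{x^*\}. \tag{2.1}$$

For such an operator, $F(x^*)\in v_F(L^*)$ if and only if $L^*G(x^*)=0$, and in that case $L^*$ is a Pareto minimal solution of $(\mathrm D_{\mathscr L})$. Under (C″), $L^*$ can be chosen so that this case occurs.

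*Proof.* Apply Theorem 1.1 with $y_0=F(x^*)$. By (1.3) and (1.4), the function $\eta F+\xi G$ attains its maximum $\eta F(x^*)$ over $D$ at $x^*$. It is strictly concave, so it has no other maximizer. Hence (2.1) holds for every $L^*\in\mathscr L$ with $\eta L^*=\xi$.

Given (2.1), the membership $F(x^*)\in v_F(L^*)$ depends only on the point $x=x^*$. There it says that the nonnegative vector $L^*G(x^*)$ is zero. Minimality follows from Theorem 2.1. Finally, by (1.4), the operator supplied by (C″) annihilates $G(x^*)$. □

**Theorem 2.4.** (Converse duality principle.) Assume Slater's condition, (C′) and $Q=\operatorname{lin}(Q)$. For every Pareto minimal solution $L^*$ of $(\mathrm D_{\mathscr L})$ there is a Pareto maximal solution $x^*$ of (P) with $F(x^*)\in v_F(L^*)$.

*Proof.* Let $y^*\in v_F(L^*)$ be Pareto minimal in $H$. By Theorem 2.1 it suffices to show that $y^*\in Q$.

Suppose not. Since $Q=\operatorname{lin}(Q)$, we have $y_0=y^*-2\varepsilon e\notin Q$ for some $\varepsilon>0$. As $Q-Y_+=Q$, condition (1.1) holds. Take $\eta,\xi$ from Theorem 1.1 and $L\in\mathscr L$ with $\eta L=\xi$. By (1.3),

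$$\eta\big(F(x)+LG(x)\big)\leqq\eta(y_0)<\eta(y^*-\varepsilon e)\qquad\forall x\in D.$$

Therefore $y^*-\varepsilon e\in v_F(L)\subset H$, contradicting the minimality of $y^*$. □

**Remark 2.1.** Conditions (C), (C′) and (C″) all hold if $\mathscr L$ contains the operators $z\mapsto\xi(z)e$ for all $\xi\in Z_+^*$: take $Lz=\xi(z)e/\eta(e)$. These rank-one multipliers are standard; see [2, Section 4]. They lie in both classes named in [1, Remark 2.1], namely all nonnegative matrices and the nonnegative matrices with equal rows (take $e=(1,\dots,1)$). For those classes the original conclusion of Theorem 2.3 is therefore valid.

## 3. KUHN-TUCKER-LAGRANGE CONDITION

For a concave function $f:D'\to\mathbb R$ and a point $x^*\in D$, put

$$\partial f(x^*)=\{l\in X^*\mid f(x)-f(x^*)\leqq l(x-x^*)\ \ \forall x\in D'\},$$

$$D_*=\{l\in X^*\mid l(x^*)\leqq l(x)\ \ \forall x\in D\}.$$

Only these definitions are needed below.

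**Theorem 3.1.** (Kuhn-Tucker-Lagrange condition.) Assume Slater's condition. A point $x^*\in D$ is a weak maximal solution of (P) if and only if there are $\eta\in Y_+^*\setminus\{0\}$ and $\xi\in Z_+^*$ such that

(a) $G(x^*)\geqq0$,

(b) $0\in\partial(\eta F)(x^*)+\partial(\xi G)(x^*)+D_*$,

(c) $\xi G(x^*)=0$.

*Proof.* Let $x^*$ be a weak maximal solution, and apply Theorem 1.1 with $y_0=F(x^*)$. Condition (a) is feasibility, and (c) is (1.4). Now set two of the three points in (1.2) equal to $x^*$:

- $x=x''=x^*$ gives $l\in\partial(\eta F)(x^*)$;
- $x=x'=x^*$ gives $m\in\partial(\xi G)(x^*)$;
- $x'=x''=x^*$ gives $-l-m\in D_*$.

These three functionals sum to zero, which is (b).

Conversely, assume (a)–(c), and let $l$, $m$, $-l-m$ be the three terms in (b). For every feasible $x$,

$$\eta F(x)\leqq\eta F(x)+\xi G(x)\leqq\eta F(x^*)+(l+m)(x-x^*)\leqq\eta F(x^*).$$

Thus $\eta\leqq\eta F(x^*)$ on $Q$. Since $\eta$ is strictly positive on $\operatorname{cor}(Y_+)$, no $q\in Q$ has $q>F(x^*)$. □

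**Remark 3.1.** The converse part does not use Slater's condition. If $\eta$ is positive, it shows that $x^*$ is a proper maximal solution.

**Remark 3.2.** The sum rule as quoted in [1] asks that $x^*$ lie in the core of the common domain of the summands, which here is $D$. The proof above allows $x^*$ to be any point of $D$, and the core of $D$ may be empty.

**Remark 3.3.** Some step as strong as the Hahn-Banach theorem is unavoidable. Given a sublinear $p$ on $X$, take $Y=Z=\mathbb R$, $D=\{0\}$, $D'=X$, $F=-p$ and $G\equiv1$. Condition (b) then yields a linear functional dominated by $p$. In the proof of each theorem above, Lemma 1.1 is the only such step, and it is used at most once.
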